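# A Tangential Constant Rank Theorem for DC Programming with DC Inequality and DC Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite systems of inequalities and equations in $\mathbb R^d$ whose constraint functions are differences of finite convex functions. At each point, the constraint mapping has a Jacobian along the subspace on which all of these convex functions are differentiable. We prove that a relaxed constant rank condition on these tangential Jacobians makes the tangent cone equal to the linearized cone. At a local solution, it also yields multipliers for every choice of subgradients of the concave parts. The rank may jump across kinks: the condition is the classical one for smooth data and is automatic for polyhedral data. The proof rests on a first-order criterion that is necessary and sufficient for such multipliers to exist, with a uniform bound on an open set, for all DC objectives and all right-hand sides. The rank condition implies no Lipschitz or Hölder error bound, and the underlying tangent cone theorem fails for semismooth mappings. Zero Wolfe and Mond-Weir type duality gaps follow when the subproblems with linearized concave objective part have solutions satisfying the rank condition.

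**Keywords:** DC programming; constant rank; tangent cones; bounded multipliers; Wolfe and Mond-Weir type dual problems

## 1. Introduction

Sparsity, rank and complementarity requirements can all be written as equations between convex functions. For this reason, DC (difference of convex) constraints are common in nonconvex optimization [1]. Such equations tend to be nonsmooth and degenerate on the feasible set itself, so the existence of Lagrange multipliers is a delicate matter.

Two classical theories deal with degenerate systems. For smooth data, one has the constant rank condition of Janin [3], its relaxed form RCRCQ [4], and further weakenings [5]. For piecewise affine data, no qualification is needed, by the theorems of Hoffman [6] and Robinson [7]. The usual nonsmooth versions of the first theory do not contain the second. The conditions in [8,9] allow Lipschitz inequalities but keep the equations smooth. The Lipschitz rank theorem of [10] requires constant rank of the generalized Jacobians, which already excludes $x-|x|=0$ at the origin. Other descriptions of tangent cones for DC, quasidifferentiable and composite DC systems use conditions of Slater or Mangasarian–Fromovitz type [11–13].

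Our starting point is the work of Xu and Li [2]. They formulated RCRCQ for differences of subgradients, in order to obtain multipliers for *some* subgradients. Their duality theory needs a stronger rule, with multipliers for *every* choice of subgradients of the concave parts. They derived this rule from a separate hypothesis, the basic constraint qualification (BCQ) for a convexified system. That hypothesis fails even for a sphere (Remark 4). This raises two questions. Which constant rank condition suits DC systems? And exactly when does the stronger rule hold stably?

In this paper, we project the differences of subgradients onto the subspace along which all the convex data are differentiable. This gives a single matrix at each point, the tangential Jacobian. For finite convex data on $\mathbb R^d$, we prove the following.

- On an open set, a slope inequality tested only on dual vectors generated by the tangential Jacobian is equivalent to a uniform Hoffman bound for the linearized systems. It is also equivalent to an error bound up to an $o(\cdot)$ term, and it implies the tangent cone formula (Theorem 1).
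- The same inequality is necessary and sufficient for the stronger rule to hold on that set with uniformly bounded multipliers, for all DC objectives and right-hand sides. The best constants coincide (Theorem 2).
- RCRCQ for the tangential Jacobians implies these properties near a feasible point (Theorem 3). It can therefore replace the BCQ in Wolfe and Mond-Weir type duality, under the solvability assumption of [2] (Theorem 4).

Compared with [2,8–10], the equations may be nonsmooth and their rank may change across kinks. Compared with [11–13], no strict feasibility or independence is required. The results cannot be obtained through error bounds or exact penalties, because both may fail under our hypothesis (Example 4). The subspace that we use is the $\mathcal U$-space of Lemaréchal, Oustry and Sagastizábal [14], and the use of slopes comes from regularity theory [15]. The main new tools are Lemmas 2 and 3.

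Section 2 fixes the notation. Section 3 proves the tangent cone theorem, Section 4 treats optimality conditions, and Section 5 treats duality.

## 2. Preliminaries

All norms are Euclidean, and $B_r(x)$ is a closed ball. The tangent cone $T(S,x)$ consists of the limits of $(z_k-x)/t_k$ with $z_k\in S$ and $t_k\downarrow0$.

For a closed convex cone $C\subseteq\mathbb R^n$, let $\rho:=\operatorname{dist}(\cdot,C)$, and let $\Pi$ be the projection onto the polar cone $C^\circ$. Then
$$y-\Pi y\in C,\qquad \|\Pi y\|=\rho(y),\qquad \langle\Pi y,y\rangle=\|\Pi y\|^2. \tag{1}$$
The function $\rho$ is sublinear and $1$-Lipschitz. Outside $C$ it is continuously differentiable, with $\nabla\rho(y)=\Pi y/\|\Pi y\|$.

A convex function $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz, and $\partial f$ is upper semicontinuous with nonempty compact convex values. Moreover,
$$f'(x;w)=\max_{\xi\in\partial f(x)}\langle\xi,w\rangle,\qquad f(x+w)=f(x)+f'(x;w)+o(\|w\|). \tag{2}$$
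The *slope* of a locally Lipschitz, directionally differentiable function $\Phi$ is
$$\operatorname{sl}\Phi(x):=\max_{\|w\|\le1}\big(-\Phi'(x;w)\big).$$
For convex $f$ and $g$, the minimax theorem gives $\operatorname{sl}(f-g)(x)=\max_{\eta\in\partial g(x)}\operatorname{dist}(\eta,\partial f(x))$.

Let $I:=\{1,\dots,m\}$ and $I_0:=\{m+1,\dots,n\}$. Let $\varphi,\psi,f_i,g_i:\mathbb R^d\to\mathbb R$ be convex, and put $h_i:=f_i-g_i$ and $h:=(h_1,\dots,h_n)$. For $b\in\mathbb R^n$, consider
$$(\mathrm{DC}_b)\qquad \inf\ \varphi(x)-\psi(x)\quad\text{s.t.}\quad h_i(x)\le b_i,\ i\in I,\qquad h_i(x)=b_i,\ i\in I_0,$$
with feasible set $\Omega_b$. For $b=0$ we write (DC) and $\Omega$, and $I(x):=\{i\in I:h_i(x)=0\}$ is the active set.

**Definition 1.** Let $\mathcal D(x)$ be the set of $n\times d$ matrices whose $i$th row belongs to $\partial f_i(x)-\partial g_i(x)$ for every $i$. Put
$$\omega(x;u):=\max_{A,B\in\mathcal D(x)}\|Au-Bu\|,\qquad U(x):=\{u\in\mathbb R^d:\omega(x;u)=0\}.$$
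Since $\omega(x;\cdot)$ is a seminorm, $U(x)$ is a subspace. The *tangential Jacobian* is $D_Uh(x):=AP_{U(x)}$, where $P_{U(x)}$ is the orthogonal projection onto $U(x)$. It does not depend on the choice of $A\in\mathcal D(x)$.

For convex $f$, the difference $f'(x;w+u)-f'(x;w)$ lies in $[-f'(x;-u),f'(x;u)]=\langle\partial f(x),u\rangle$. Hence
$$h'(x;w+u)-h'(x;w)\in\mathcal D(x)u\qquad\text{for all }u,w\in\mathbb R^d. \tag{3}$$
In particular,
$$h'(x;w+u)=h'(x;w)+D_Uh(x)u\qquad\text{for }u\in U(x). \tag{4}$$

Put $F:=\sum_i(f_i+g_i)$. Then $u\in U(x)$ if and only if $\langle\partial F(x),u\rangle$ is a singleton. Thus $\dim U(x)^\perp=\dim\partial F(x)$. We shall need the following classical result.

**Lemma 1** ([16]). *For $1\le k\le d$, the set $\Sigma_k:=\{x:\dim\partial F(x)\ge k\}$ is covered by countably many Lipschitz images of $\mathbb R^{d-k}$. In particular, its $(d-k+1)$-dimensional Hausdorff measure is zero.*

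## 3. A Tangent Cone Theorem for DC Systems

Throughout this section, $C\subseteq\mathbb R^n$ is an arbitrary closed convex cone. Define
$$S(x):=\{z:h(z)-h(x)\in C\},\qquad L(x):=\{v:h'(x;v)\in C\},$$
$$\Lambda(x):=\{\Pi(D_Uh(x)u):u\in U(x)\}.$$
By (2), we always have $T(S(x),x)\subseteq L(x)$. For a system of equations, $C=\{0\}$ and $\Lambda(x)$ is the range of the tangential Jacobian.

The first lemma sharpens the semismoothness of convex functions [17]. In a cone of aperture $\varepsilon$ around $v$, derivatives in the direction $v$ vary asymptotically by only $o(\varepsilon)$.

**Lemma 2.** *Let $x,v\in\mathbb R^d$ and $\eta>0$. For every sufficiently small $\varepsilon>0$, there is $t_0>0$ such that*
$$\|Av-h'(x;v)\|\le\eta\varepsilon$$
*whenever $0<t\le t_0$, $\|z-x-tv\|\le\varepsilon t$ and $A\in\mathcal D(z)$.*

**Proof.** Let $f$ be one of the functions $f_i,g_i$, and put $p:=f'(x;\cdot)$. Write $z=x+t(v+w)$ with $\|w\|\le\varepsilon$. For $\xi\in\partial f(z)$,
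$$\frac{2\big(f(z)-f(z-tv/2)\big)}{t}\le\langle\xi,v\rangle\le\frac{f(z+tv)-f(z)}{t}.$$
By (2), both bounds converge as $t\downarrow0$, uniformly in $w$. The upper bound tends to $p(2v+w)-p(v+w)\le p(v)$. The lower bound tends to $2p(v+w)-p(v+2w)$. Applying (2) to the convex function $p$ at $v$, we obtain
$$2p(v+w)-p(v+2w)=p(v)+2p'(v;w)-p'(v;2w)+o(\|w\|)=p(v)+o(\|w\|).$$
Taking first $\varepsilon$ and then $t_0$ small, we get $|\langle\xi,v\rangle-p(v)|\le\eta\varepsilon/(2n)$. Summing over the $2n$ functions proves the claim. $\square$

The subspace $U(z)$ is unstable, since an arbitrarily weak kink removes a direction from it. Call $z$ an *$\varepsilon$-thick point* if
$$\omega(z;u)\ge\varepsilon\operatorname{dist}(u,U(z))\qquad\text{for all }u\in\mathbb R^d. \tag{5}$$
The next lemma shows that weak kinks can be avoided with little increase in slope.

**Lemma 3.** *Let $q$ be continuously differentiable on an open set $Y\subseteq\mathbb R^n$, with $\|\nabla q\|\le1$, and put $\Phi:=q\circ h$. Let $h(z)\in Y$ and $\varepsilon>0$. Then every neighborhood of $z$ contains an $\varepsilon$-thick point $z'$ with*
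$$\operatorname{sl}\Phi(z')\le\operatorname{sl}\Phi(z)+5d\varepsilon.$$

**Proof.** Put $k:=\dim U(z)^\perp$. We prove the assertion with $5k\varepsilon$ in place of $5d\varepsilon$, by induction on $k$. If $z$ is $\varepsilon$-thick, as it is when $k=0$, take $z'=z$.

Otherwise, there is a unit vector $e\perp U(z)$ with $\omega(z;e)<\varepsilon$. Put $E:=U(z)\oplus\mathbb Re$ and $W:=E^\perp$. Then $\dim E=d-k+1$, and $\omega(z;u)\le\varepsilon\|u\|$ on $E$.

Fix $A\in\mathcal D(z)$, and let $\xi$ be the projection of $A^{\top}\nabla q(h(z))$ onto $E$. By (3), the upper semicontinuity of $\mathcal D$ and the continuity of $\nabla q$, there is an open neighborhood $N$ of $z$, inside the given one, such that
$$|\Phi'(y;w+u)-\Phi'(y;w)-\langle\xi,u\rangle|\le2\varepsilon\|u\|\qquad(y\in N,\ w\in W,\ u\in E).$$
Let $a(y):=\max\{-\Phi'(y;w):w\in W,\ \|w\|\le1\}$ be the slope along $W$. Maximizing over the unit ball of $W\oplus E$ gives
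$$\Big|\operatorname{sl}\Phi(y)-\sqrt{a(y)^2+\|\xi\|^2}\Big|\le2\varepsilon\qquad(y\in N). \tag{6}$$

By (2), we can choose $r>0$ so that $B_{2r}(z)\subseteq N$ and the inequality
$$\Phi(z+u+w)+(a(z)+\varepsilon)\|w\|>\Phi(z+u)\qquad(w\in W,\ \|w\|=r) \tag{7}$$
holds for $u=0$. By compactness, it holds for all small $u\in E$. By Lemma 1, the projection of $\Sigma_k-z$ onto $E$ is a null subset of $E$. We may therefore fix $u\in E$ with $\|u\|<r$ such that (7) holds and the slice $z+u+W$ misses $\Sigma_k$.

Let $w$ minimize the left side of (7) over $W\cap B_r(0)$, and put $y:=z+u+w$. By (7), $\|w\|<r$. Minimality then gives $a(y)\le a(z)+\varepsilon$; this is trivial if $W=\{0\}$. By (6),
$$\operatorname{sl}\Phi(y)\le\operatorname{sl}\Phi(z)+5\varepsilon.$$
Since $y\notin\Sigma_k$, we have $\dim U(y)^\perp\le k-1$. The induction hypothesis, applied to $y$ and $N$, completes the proof. $\square$

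**Theorem 1.** *Let $O\subseteq\mathbb R^d$ be open and $\kappa>0$. The following are equivalent.*

*(a) $\operatorname{sl}\langle\nu,h\rangle(x)\ge\|\nu\|/\kappa$ for all $x\in O$ and $\nu\in\Lambda(x)$.*

*(b) $\operatorname{dist}(v,L(x))\le\kappa\rho(h'(x;v))$ for all $x\in O$ and $v\in\mathbb R^d$.*

*(c) For every $x\in O$,*
$$\operatorname{dist}(z,S(x))\le\kappa\rho\big(h(z)-h(x)\big)+o(\|z-x\|)\qquad\text{as }z\to x.$$

*If these conditions hold, then $T(S(x),x)=L(x)$ for every $x\in O$.*

**Proof.** For a fixed $x\in O$, write $\Phi(z):=\rho(h(z)-h(x))$ and $p(v):=\rho(h'(x;v))$. By (2), $\Phi(x+tv)/t\to p(v)$ as $t\downarrow0$, uniformly on bounded sets.

**Step 1: (a) implies (b).** Suppose that $\operatorname{dist}(v_0,L(x))>\kappa p(v_0)$. Choose $s,\varepsilon>0$ with
$$p(v_0)<s\operatorname{dist}(v_0,L(x)),\qquad s+(5d+1)\varepsilon<1/\kappa.$$
Let $v$ minimize $p+s\|\cdot-v_0\|$. Then $s\|v-v_0\|\le p(v_0)$, so $v\notin L(x)$ and $p(v)>0$. By the triangle inequality, $v$ is the unique minimizer of $p+(s+\varepsilon)\|\cdot-v\|$.

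Let $v_t$ minimize $w\mapsto\Phi(x+tw)/t+(s+\varepsilon)\|w-v\|$ over $B_1(v)$. Then $v_t\to v$ as $t\downarrow0$. For small $t$, it follows that
$$\Phi(x+tv_t)>0,\qquad \operatorname{sl}\Phi(x+tv_t)\le s+\varepsilon.$$
Apply Lemma 3 with $q=\rho(\cdot-h(x))$ on the complement of $h(x)+C$. It gives $\varepsilon$-thick points $z_t\in O$ such that $(z_t-x)/t\to v$ and
$$\operatorname{sl}\Phi(z_t)\le s+(5d+1)\varepsilon. \tag{8}$$

By Lemma 2, the sets $\mathcal D(z_t)v$ converge to the single point $y:=h'(x;v)\notin C$. In particular, $\omega(z_t;v)\to0$. By (5), the vectors $u_t:=P_{U(z_t)}v$ tend to $v$. Since $\mathcal D$ is locally bounded, $D_Uh(z_t)u_t\to y$. Hence
$$\nu_t:=\Pi\big(D_Uh(z_t)u_t\big)\in\Lambda(z_t),\qquad \nu_t\to\Pi y\ne0.$$

On the other hand, $\Phi'(z_t;\cdot)=\langle e_t,h'(z_t;\cdot)\rangle$, where
$$e_t:=\nabla\rho\Big(\frac{h(z_t)-h(x)}{t}\Big)\to\frac{\Pi y}{\|\Pi y\|}.$$
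Thus $e_t-\nu_t/\|\nu_t\|\to0$. As $h$ is Lipschitz near $x$, condition (a) yields $\liminf_{t\downarrow0}\operatorname{sl}\Phi(z_t)\ge1/\kappa$. This contradicts (8).

**Step 2: (b) implies (c) and the tangent cone formula.** This step is a variational form of a viability argument. Let $v\in L(x)$, and apply Lemma 2 with $\eta=1/(2\kappa)$. In view of (3) and (b), for every small $\varepsilon>0$ there is $t_0>0$ such that
$$\operatorname{dist}(v,L(z))\le\varepsilon/2\qquad\text{whenever }0\le\tau\le t_0,\ \|z-x-\tau v\|\le\varepsilon\tau. \tag{9}$$
The case $\tau=0$ holds because $v\in L(x)$.

Fix $t\in(0,t_0]$ and $M>0$. Let $(z,\tau)$ minimize the coercive function
$$\Psi(z,\tau):=M\Phi(z)+\|z-x-\tau v\|-\varepsilon\tau$$
over $\mathbb R^d\times[0,t]$. Since $\Psi(z,\tau)\le\Psi(x,0)=0$, we have
$$\|z-x-\tau v\|\le\varepsilon\tau,\qquad\Phi(z)\le\varepsilon t/M. \tag{10}$$
By (9), there is $w\in L(z)$ with $\|w-v\|\le\varepsilon/2$. Since $\rho$ is sublinear and $h'(z;w)\in C$, we have $\Phi(z+rw)\le\Phi(z)+o(r)$ as $r\downarrow0$. Therefore
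$$\Psi(z+rw,\tau+r)\le\Psi(z,\tau)-r\varepsilon/2+o(r).$$
Minimality forces $\tau=t$. Letting $M\to\infty$ in (10) produces a point of $S(x)\cap B_{\varepsilon t}(x+tv)$. Thus $\operatorname{dist}(x+tv,S(x))=o(t)$, and so $T(S(x),x)=L(x)$.

Now let $t_k\downarrow0$ and $v_k\to v$, where $v$ is arbitrary. What we have just proved gives
$$\limsup_k\frac{\operatorname{dist}(x+t_kv_k,S(x))}{t_k}\le\operatorname{dist}(v,L(x))\le\kappa p(v)=\kappa\lim_k\frac{\Phi(x+t_kv_k)}{t_k}.$$
Compactness of the unit sphere yields (c).

**Step 3: (c) implies (b), and (b) implies (a).** Under (c), for any $v$ there are points $x+tw_t\in S(x)$ with $\|w_t-v\|\le\kappa p(v)+o(1)$. Every cluster point of $w_t$ lies in $L(x)$, which proves (b).

Assume (b), and let $\nu=\Pi(D_Uh(x)u)\ne0$ with $u\in U(x)$. There is $w$ with $u+w\in L(x)$ and $\|w\|\le\kappa\|\nu\|$. By (1) and (4),
$$\langle\nu,h'(x;w)\rangle=\langle\nu,h'(x;u+w)\rangle-\|\nu\|^2\le-\|\nu\|^2.$$
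This proves (a). $\square$

**Remark 1.** Required for all $\nu\in C^\circ$, the inequality in (a) is the slope criterion for metric regularity of $z\mapsto h(z)-C$; see [15]. Theorem 1 identifies what remains when it is required only on $\Lambda(x)$. At points with $U(x)=\{0\}$, condition (a) asks nothing, and yet (b) and (c) hold there too.

The next example shows that semismoothness cannot replace the DC structure.

**Example 1.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $k\ge1$, put $\theta_k(t):=\chi(2+k^{-1}\log t)$ if $t>0$, and $\theta_k(t):=0$ otherwise. Let $y_k:=e^{-3k}$ and $s_k(x):=x_2+x_1\theta_k(x_1)$, so that $s_k\le s_{k+1}$. Near $0\in\mathbb R^2$, define
$$h(x):=\sum_{k\ge1}\min\{y_k-y_{k+1},\,(s_k(x)-y_{k+1})^+\}.$$
On the strip $\{y_{k+1}\le s_k\le y_k\}$ we have $h=s_k$. On each gap between strips, $h$ is constant and at most $|x_1|^{3/2}$. The function $h$ is Lipschitz, is piecewise smooth away from $0$, and satisfies $0\le h(x)-x_2^+\le|x_1|^{3/2}$. Since $\sup_k|t\theta_k'(t)|\to0$ as $t\to0$, we have $\langle\nabla h(x),x\rangle-h(x)=o(\|x\|)$ at points of differentiability. Hence $h$ is semismooth.

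Where two strips touch, $\nabla s_k=\nabla s_{k+1}$. So each $h'(x;\cdot)$ is one of $0$, $l$, $\max\{l,0\}$ and $\min\{l,0\}$, with $l$ linear and $\|l\|\ge1$. Thus (b) holds with $C=\{0\}$ and $\kappa=1$. However,
$$L(0)=\{v:v_2\le0\},\qquad T(S(0),0)=\{v:v_2+v_1^+\le0\}.$$

## 4. Necessary Optimality Conditions for (DC)

For $J\subseteq I$, let
$$C_J:=\{y\in\mathbb R^n:y_i\le0,\ i\in J;\ \ y_i=0,\ i\in I_0\},$$
and write $\rho_J$, $S_J$, $L_J$ for the corresponding objects. If $x\in\Omega_b$ has active set $J$, then $\Omega_b$ and $S_J(x)$ coincide near $x$.

We say that the *strong multiplier rule holds at $x$ with bound $c$* if the following is true. For all $x^*\in\partial\psi(x)$, $\beta_i\in\partial g_i(x)$ and $\gamma_i\in\partial f_i(x)$, there exist $\lambda_i\ge0$ ($i\in J\cup I_0$) and $\mu_i\ge0$ ($i\in I_0$) such that $\|(\lambda,\mu)\|\le c$ and
$$x^*\in\partial\varphi(x)+\sum_{i\in J\cup I_0}\lambda_i\big(\partial f_i(x)-\beta_i\big)+\sum_{i\in I_0}\mu_i\big(\partial g_i(x)-\gamma_i\big). \tag{11}$$
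Apart from the bound, this is the conclusion of [2] (Theorem 2).

**Theorem 2.** *Let $O$ be open, $J\subseteq I$ and $\kappa>0$. Condition (a) of Theorem 1 holds for $C=C_J$ if and only if the following holds.*

*(d) For all convex $\varphi,\psi$ and all $b$, if $x\in O$ is a local solution of $(\mathrm{DC}_b)$ with active set $J$, and $\varphi-\psi$ is $\ell$-Lipschitz near $x$, then the strong multiplier rule holds at $x$ with bound $\kappa\ell$.*

**Proof.** Put $\theta:=\varphi-\psi$.

**Step 1.** We first show, by a standard argument of quasidifferential calculus (cf. [12]), that the rule with bound $c$ is equivalent to
$$\theta'(x;v)+c\rho_J(h'(x;v))\ge0\qquad\text{for all }v. \tag{12}$$
Given $x^*,\beta,\gamma$, define
$$\begin{aligned}R(v,\lambda,\mu):={}&\varphi'(x;v)-\langle x^*,v\rangle+\sum_{i\in J\cup I_0}\lambda_i\big(f_i'(x;v)-\langle\beta_i,v\rangle\big)\\&+\sum_{i\in I_0}\mu_i\big(g_i'(x;v)-\langle\gamma_i,v\rangle\big),\end{aligned}$$
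and let $\Delta:=\{(\lambda,\mu)\ge0:\|(\lambda,\mu)\|\le c\}$. Inclusion (11) says that $R(\cdot,\lambda,\mu)\ge0$. By (2),
$$\max_{(\lambda,\mu)\in\Delta}R(v,\lambda,\mu)\ge\theta'(x;v)+c\rho_J(h'(x;v)).$$
Equality holds when $x^*,\beta_i,\gamma_i$ attain the maxima in (2) for the direction $v$. Hence the rule implies (12).

Conversely, $R$ is sublinear in $v$ and affine in $(\lambda,\mu)$. Under (12), the minimax theorem on $B_1(0)\times\Delta$ gives $(\lambda,\mu)\in\Delta$ with $R(\cdot,\lambda,\mu)\ge0$.

**Step 2.** Assume (a), and let $x$ be as in (d). By Theorem 1, $T(\Omega_b,x)=L_J(x)$, so $\theta'(x;\cdot)\ge0$ on $L_J(x)$. By (b),
$$\theta'(x;v)\ge-\ell\operatorname{dist}(v,L_J(x))\ge-\kappa\ell\rho_J(h'(x;v)).$$
This is (12) with $c=\kappa\ell$.

**Step 3.** Assume (d). Let $x\in O$ and $0<r<\operatorname{dist}(v,L_J(x))$. Choose $b$ so that $x\in\Omega_b$ has active set $J$. The closed convex cone $Q$ generated by $B_r(v)$ meets $L_J(x)$ only at $0$. Since $T(\Omega_b,x)\subseteq L_J(x)$, the point $x$ is isolated in $\Omega_b\cap(x+Q)$. Define
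$$\varphi(z):=\max\{\langle\xi,z-x\rangle:\xi\in Q^\circ,\ \|\xi\|=1\},\qquad\psi:=\max\{\varphi,0\}.$$
Then $\theta=\min\{\varphi,0\}$ is $1$-Lipschitz, and it vanishes at $x$ and outside $x+Q$. So $x$ is a local solution of $(\mathrm{DC}_b)$. Moreover, $\theta'(x;v)\le-r$, because $B_r(v)\subseteq Q$. Now (12) gives $r\le\kappa\rho_J(h'(x;v))$. This proves (b), and hence (a). $\square$

**Remark 2.** Inequality (12) says that $v=0$ minimizes its left side. The sum and chain rules for limiting subgradients [18] (Corollary 10.9 and Theorem 10.49) then give $\nu\in C_J^\circ$ with
$$0\in\partial\varphi(x)-\partial\psi(x)+\sum_i\nu_i\big(\partial f_i(x)-\partial g_i(x)\big).$$
Thus (a) yields both of the optimality conditions considered in [2].

We now turn to rank conditions. When we work near a point $\bar x\in\Omega$, the inequalities inactive at $\bar x$ are deleted before $\mathcal D$ and $U$ are formed. We write $A_K$ for the submatrix of $A$ with rows in $K$.

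**Definition 2.** The *tangential RCRCQ* holds at $\bar x\in\Omega$ if, whenever $x^k\to\bar x$ and $A^k:=D_Uh(x^k)\to A$, we have
$$\operatorname{rank}A^k_{J\cup I_0}=\operatorname{rank}A_{J\cup I_0}\qquad\text{for all }J\subseteq I(\bar x)\text{ and all large }k.$$
The *subgradient RCRCQ* holds if the same is true for all convergent sequences $A^k\in\mathcal D(x^k)$ with $x^k\to\bar x$.

**Remark 3.** In the tangential RCRCQ, the limit $A$ need not be $D_Uh(\bar x)$, and different sequences may give different ranks. If all $f_i,g_i$ are differentiable, the condition is the RCRCQ of [4]. If they are polyhedral, $D_Uh$ takes finitely many values, so the condition always holds. The subgradient RCRCQ is Definition 3 of [2], imposed for every choice of limiting subgradients; see Example 3.

Under either condition, there are an open neighborhood $O$ of $\bar x$ and $\sigma>0$ such that
$$\text{all nonzero singular values of }A_{J\cup I_0}\text{ are at least }\sigma,\qquad J\subseteq I(\bar x). \tag{13}$$
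Here $A=D_Uh(x)$ in the tangential case, $A\in\mathcal D(x)$ in the subgradient case, and $x\in O$. Indeed, otherwise a nonzero singular value would tend to zero along a convergent sequence of such matrices, and the rank would drop in the limit. Conversely, (13) implies the corresponding condition, by the continuity of singular values.

**Lemma 4.** *In either case, (13) implies condition (a) on $O$ with $\kappa=1/\sigma$, for every cone $C_J$ with $J\subseteq I(\bar x)$.*

**Proof.** Let $x\in O$, $u\in U(x)$ and $\nu=\Pi(D_Uh(x)u)$. Let $A$ be any matrix at $x$ covered by (13). Then $\nu=\Pi(Au)$.

Choose $\zeta\in C_J^\circ$ of least norm with $A^\top\zeta=A^\top\nu$, and put $K:=\{i\in J:\zeta_i>0\}\cup I_0$. By minimality, $\zeta_K$ is orthogonal to $\ker A_K^\top$. So (13) gives $\|A^\top\zeta\|\ge\sigma\|\zeta\|$. By (1),
$$\|\nu\|^2=\langle\nu,Au\rangle=\langle\zeta,Au\rangle\le\langle\zeta,\nu\rangle.$$
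Hence $\|\nu\|\le\|\zeta\|$, and therefore $\|A^\top\nu\|\ge\sigma\|\nu\|$.

In the tangential case, put $\xi:=D_Uh(x)^\top\nu\in U(x)$. In the subgradient case, let $\xi$ be the element of least norm of the convex set $\{A^\top\nu:A\in\mathcal D(x)\}$. By (4) or (3), respectively, $\langle\nu,h'(x;-\xi)\rangle\le-\|\xi\|^2$. Thus $\operatorname{sl}\langle\nu,h\rangle(x)\ge\|\xi\|\ge\sigma\|\nu\|$. $\square$

**Theorem 3.** *Suppose that the tangential RCRCQ or the subgradient RCRCQ holds at $\bar x\in\Omega$, and let $\sigma$ be as in (13).*

*(i) The tangent cone is*
$$T(\Omega,\bar x)=\{v:h_i'(\bar x;v)\le0,\ i\in I(\bar x);\ \ h_i'(\bar x;v)=0,\ i\in I_0\},$$
*and $\operatorname{dist}(z,\Omega)\le\sigma^{-1}\rho_I(h(z))+o(\|z-\bar x\|)$ as $z\to\bar x$.*

*(ii) If $\bar x$ is a local solution of (DC), and $\varphi-\psi$ is $\ell$-Lipschitz near $\bar x$, then the strong multiplier rule holds at $\bar x$ with bound $\ell/\sigma$.*

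*(iii) For every $\eta\in(0,\sigma)$ there is $\delta>0$ such that*
$$\operatorname{dist}(\bar x,\Omega_b)\le\frac{\|b\|}{\sigma-\eta}$$
*whenever $\|b\|\le\delta$ and $\Omega_b\cap B_\delta(\bar x)\ne\emptyset$.*

**Proof.** The inactive inequalities remain satisfied for $z$ near $\bar x$ and small $b$. We may therefore assume that $I=I(\bar x)$, so that $h(\bar x)=0$. Assertions (i) and (ii) follow from Lemma 4 and Theorems 1 and 2.

For (iii), note that Lemma 2, (2), (3) and compactness of the unit sphere give $h'(z;\bar x-z)=-h(z)+o(\|z-\bar x\|)$. Choose $\delta$ so that $B_\delta(\bar x)\subseteq O$ and this remainder is at most $\eta\|z-\bar x\|$ on $B_\delta(\bar x)$.

Suppose that $\Omega_b$ meets $B_\delta(\bar x)$. For $M>0$, let $z$ minimize $\|z-\bar x\|+M\rho_I(h(z)-b)$. The minimum is at most $\delta$. Put $v:=\bar x-z$ and $J:=\{i\in I:h_i(z)\ge b_i\}$. Then $\rho_J(b-h(z))\le\delta/M$, and hence
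$$\rho_J(h'(z;v))\le\|b\|+\delta/M+\eta\|v\|.$$
By Lemma 4 and Theorem 1(b), there is $w\in L_J(z)$ with
$$\sigma\|w-v\|\le\|b\|+\delta/M+\eta\|v\|.$$
Along $z+rw$, the penalty term increases by at most $o(r)$, while
$$\|z+rw-\bar x\|\le(1-r)\|v\|+r\|w-v\|.$$
Minimality gives $\|v\|\le\|w-v\|$. Thus $(\sigma-\eta)\|z-\bar x\|\le\|b\|+\delta/M$. As $M\to\infty$, the points $z$ have a cluster point in $\Omega_b$, which proves (iii). $\square$

The first of the following examples is neither smooth nor polyhedral, and it is degenerate at every feasible point.

**Example 2.** On matrices with at least two rows and two columns, the equation $h(X):=\|X\|_*-\|X\|_F=0$ expresses $\operatorname{rank}X\le1$. Let $X$ have rank $k\ge1$ and compact singular value decomposition $P\Sigma Q^\top$. The subgradients of the nuclear norm at $X$ are the matrices $PQ^\top+W$ with $P^\top W=0$, $WQ=0$ and spectral norm of $W$ at most $1$. Hence
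$$D_Uh(X)=PQ^\top-X/\|X\|_F.$$
This vanishes for $k=1$ and has norm at least $\sqrt2-1$ for $k\ge2$. Also $U(0)=\{0\}$. So the tangential RCRCQ holds at every feasible point, with $\sigma=\sqrt2-1$. The subgradient RCRCQ fails at each of them, since the convex set $\mathcal D(X)$ contains both zero and nonzero elements.

The rank must be controlled on the kinks, and not only where $h$ is differentiable.

**Example 3.** Minimize $x_1$ subject to $x_1^2+|x_2|=0$, with $g_1=0$. The only feasible point is $0$, and it has no multiplier, although $\|\nabla h\|\ge1$ wherever the gradient exists. The tangential RCRCQ detects this, since $D_Uh(t,0)=(2t,0)$.

Note also that the rank equals one along all sequences of subgradients tending to $(0,1)$. Therefore, for Theorem 1 of [2] to hold, Definition 3 there must be read with "for all" limiting subgradients in place of "there exist".

Finally, the remainder in Theorem 3(i) cannot be removed.

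**Example 4.** Choose pairwise disjoint closed intervals $N_k\subset(0,1)$ centered at $t_k:=2^{-k}$. Choose smooth functions $a_k,c_k\ge0$, supported in $N_k$ and with $C^3$ norms at most $2^{-k}$, such that $c_k(t_k)>0$ and, near the support of $c_k$, the function $a_k$ is a positive constant not exceeding $c_k(t_k)^k$. Put $a:=\sum a_k$ and $c:=\sum c_k$, so that $a'c\equiv0$. With $a,a',c$ evaluated at $x_1$, let
$$f(x):=x_2-\tfrac12c+\tfrac12\|(x_2-a-c,\ a')\|+M\|x\|^2,$$
$$g(x):=\tfrac12\|(x_2-a,\ a')\|+M\|x\|^2.$$
Each norm is a supremum of functions with uniformly bounded Hessians, so $f$ and $g$ are convex for large $M$. Their difference is
$$h(x)=\begin{cases}x_2,&x_2\le a,\\ a,&a\le x_2\le a+c,\\ x_2-c,&x_2\ge a+c.\end{cases}$$
The equation $h=0$ defines $\Omega=\mathbb R\times\{0\}$.

Where $f$ and $g$ are both differentiable, either $\nabla h=0$ or $\partial h/\partial x_2=1$. At any other point $x$, we have $a'(x_1)=0$, the point lies on the graph of $a$ or of $a+c$, and $U(x)$ is contained in the tangent line of that graph. Since $h=a$ on both graphs, $D_Uh(x)=0$. Thus the tangential RCRCQ holds at $0$ with $\sigma=1$.

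However, the points $z_k:=(t_k,a(t_k)+c(t_k))$ tend to $0$ and satisfy
$$0<h(z_k)\le\operatorname{dist}(z_k,\Omega)^k.$$
So no Hölder error bound holds at $0$. For the objective $-x_2$, no penalty $-x_2+K|h(x)|$ is exact at $0$.

## 5. Wolfe and Mond-Weir Type Dualities for (DC)

We follow the construction of [2]. For $\alpha\in\operatorname{dom}\psi^*$, consider
$$(\mathrm P_\alpha)\qquad\inf_{x\in\Omega}\{\varphi(x)-\langle\alpha,x\rangle\}.$$
Write $\operatorname{val}$ for optimal values. Since $\psi=\psi^{**}$,
$$\operatorname{val}(\mathrm{DC})=\inf_{\alpha\in\operatorname{dom}\psi^*}\{\psi^*(\alpha)+\operatorname{val}(\mathrm P_\alpha)\}. \tag{14}$$

Given a solution $x_\alpha$ of $(\mathrm P_\alpha)$, choose any $\beta_i^\alpha\in\partial g_i(x_\alpha)$ and $\gamma_i^\alpha\in\partial f_i(x_\alpha)$. Put
$$\begin{aligned}G_\alpha(y,\lambda,\mu):={}&\sum_{i\in I\cup I_0}\lambda_i\big(f_i(y)-\langle\beta_i^\alpha,y\rangle+g_i^*(\beta_i^\alpha)\big)\\&+\sum_{i\in I_0}\mu_i\big(g_i(y)-\langle\gamma_i^\alpha,y\rangle+f_i^*(\gamma_i^\alpha)\big),\end{aligned}$$
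and $\mathcal L_\alpha(y,\lambda,\mu):=\varphi(y)-\langle\alpha,y\rangle+G_\alpha(y,\lambda,\mu)$. Let $Z_\alpha^{W}$ be the set of triples with $\lambda,\mu\ge0$ and $0\in\partial_y\mathcal L_\alpha(y,\lambda,\mu)$. Let $Z_\alpha^{MW}$ be its subset on which $G_\alpha\ge0$. The dual problems are
$$(\mathrm{WD})\qquad\inf_{\alpha\in\operatorname{dom}\psi^*}\Big\{\psi^*(\alpha)+\sup_{Z_\alpha^{W}}\mathcal L_\alpha(y,\lambda,\mu)\Big\},$$
$$(\mathrm{MWD})\qquad\inf_{\alpha\in\operatorname{dom}\psi^*}\Big\{\psi^*(\alpha)+\sup_{Z_\alpha^{MW}}\big(\varphi(y)-\langle\alpha,y\rangle\big)\Big\}.$$

**Theorem 4.** *Suppose that, for every $\alpha\in\operatorname{dom}\psi^*$, problem $(\mathrm P_\alpha)$ has a solution $x_\alpha$ at which the tangential RCRCQ or the subgradient RCRCQ holds. Then, for every choice of $\beta^\alpha$ and $\gamma^\alpha$, all the inner suprema are attained and*
$$\operatorname{val}(\mathrm{MWD})=\operatorname{val}(\mathrm{WD})=\operatorname{val}(\mathrm{DC}).$$

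**Proof.** By the Fenchel–Young equality, $G_\alpha(x_\alpha,\lambda,\mu)=\sum_{i\in I}\lambda_ih_i(x_\alpha)\le0$ for $\lambda,\mu\ge0$. If $(y,\lambda,\mu)\in Z_\alpha^W$, then $y$ minimizes the convex function $\mathcal L_\alpha(\cdot,\lambda,\mu)$. Hence
$$\mathcal L_\alpha(y,\lambda,\mu)\le\mathcal L_\alpha(x_\alpha,\lambda,\mu)\le\operatorname{val}(\mathrm P_\alpha).$$
On $Z_\alpha^{MW}$ we also have $\varphi(y)-\langle\alpha,y\rangle\le\mathcal L_\alpha(y,\lambda,\mu)$. So both suprema are at most $\operatorname{val}(\mathrm P_\alpha)$.

Apply Theorem 3(ii) to $(\mathrm P_\alpha)$, and set $\lambda_i:=0$ for the inactive inequalities. This gives $(x_\alpha,\lambda,\mu)\in Z_\alpha^W$ with $G_\alpha(x_\alpha,\lambda,\mu)=0$. This triple lies in $Z_\alpha^{MW}$, and both inner objectives equal $\operatorname{val}(\mathrm P_\alpha)$ there. The conclusion follows from (14). $\square$

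**Remark 4.** The corresponding result in [2] assumes the BCQ: the normal cone of the convexified feasible set must be generated by the subgradients of its active constraints. For $\|x\|^2-1=0$ with $d\ge2$, that set is $\{x_\alpha\}$. Its normal cone is $\mathbb R^d$, while the subgradients generate only a line, so the BCQ fails. Theorem 4 applies to this constraint for every DC objective.

## 6. Conclusions

For finite DC systems in $\mathbb R^d$, constant rank needs to be imposed only along the directions in which the convex data are differentiable. This single condition covers smooth RCRCQ systems and polyhedral systems, and it yields the tangent cone formula and the strong multiplier rule (Theorem 3). The slope condition behind it characterizes uniformly bounded multipliers on open sets (Theorems 1 and 2). When the problems $(\mathrm P_\alpha)$ have solutions satisfying the rank condition, both duality gaps vanish (Theorem 4).

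Two questions remain open. (i) Which additional assumptions on the convex data remove the remainder in Theorem 3(i)? (ii) Does Theorem 1 have a counterpart in Hilbert spaces, where the induction on dimension in Lemma 3 is unavailable?
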